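\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{The complexity of outflow tracking via controlled speed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of Delle Monache, Piccoli and Rossi: choose a time-dependent speed limit on one road in free flow so as to minimize the squared $L^2$ distance between the outflow and a target over a horizon $T$. We prove that, for every $\delta>0$, the minimum is NP-hard to approximate within a factor $T^{2-\delta}$ when the total variation of the control may grow linearly with $T$. This holds for a constant target and an inflow arbitrarily close to a constant in the Lipschitz norm. For Lipschitz data, and controls with bounded rate of change and compatible initial value, the exponent is sharp: one convex quadratic program achieves the factor $O(T^2)$, up to an arbitrarily small additive error. Finally, for piecewise affine data of size $N$ and any bound on the total variation, we compute a control within $\eps$ of the global minimum in time $(TN/\eps)^{O(T)}$. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(T)$.
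\end{abstract}

\section{Introduction}
This paper concerns the computation of optimal variable speed limits for the Lighthill--Whitham--Richards (LWR) model \cite{LW,Ri}. Speed limits have been designed by model predictive control \cite{HDH}, by numerical optimization on networks \cite{GGK}, by nonlinear feedback \cite{KP} and by linear quadratic methods for the linearized equation \cite{BS}. If each cell of a discretized network has its own limit, a large class of optimal control problems admits an exact convex relaxation \cite{MH,CLS}.

Delle Monache, Piccoli and Rossi \cite{DPR} studied the basic case in which one limit applies to a whole road, and the outflow must track a target. They proved that a minimizer exists under a bound on the total variation. They then compared an instantaneous feedback, random exploration and gradient descent. In their two tests, gradient descent came within $10\%$ of the best random sample. None of these methods has a guarantee relative to the true minimum. The obstacle identified in \cite{DPR} is that the travel time depends on the control. The same kind of delay occurs in process control, where Clerget and Petit \cite{CP} derived stationarity conditions and an iterative algorithm. To our knowledge, it was not known whether the global minimum can be computed efficiently.

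We answer this question, measuring the horizon $T$ in units of the shortest travel time.
\begin{itemize}
\item \emph{Hardness.} Unless $\mathrm P=\mathrm{NP}$, no polynomial method can guarantee a cost within $10\%$ of the minimum, or even within a factor $T^{2-\delta}$. The bound on the total variation may be any fixed positive multiple of $T$ (Theorem \ref{th:hard}).
\item \emph{Convex policy.} For Lipschitz data and rate-limited controls with compatible initial value, a convex program achieves the factor $O(T^2)$, up to an additive tolerance. The lower bound holds in this class too, so the exponent $2$ is the exact threshold there (Theorem \ref{th:convex}).
\item \emph{Dynamic programming policy.} For each fixed horizon and piecewise affine data, the problem of \cite{DPR} can be solved globally, to accuracy $\eps$, in time polynomial in the input size and $1/\eps$. The degree of the polynomial is $O(T)$, which is optimal under the Exponential Time Hypothesis (ETH) (Theorem \ref{th:dp}).
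\end{itemize}

The hardness has a simple mechanism. While the target is tracked exactly, the speed profile repeats itself at every traversal of the road, so the road behaves as a rotating memory. A dip in the inflow is written into this memory, and the upper speed bound forbids two dips at the same place. Rotating the memory over $M$ traversals costs of order $M^{-3}$, while erasing a dip costs of order $M^{-1}$. The controller must therefore solve a packing problem, or pay a penalty of relative order $M^2$.

Several tools are classical. The change of clock that makes the delay constant is used for material transport in \cite{ZY}. Stacking the successive delay intervals goes back to Guinn \cite{Gu}. Our packing problem is a cyclic form of sparse matrix compression, which is known to be NP-hard \cite{GJ,Ju}; we prove the parameterized version that we need with Sidon sets of Erd\H{o}s--Tur\'an type \cite{ET}. For complexity results in finite-dimensional control, see \cite{BT}.

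Section \ref{sec:model} sets up the problem and states the results. Section \ref{sec:lower} proves the lower bounds, and section \ref{sec:policies} constructs the two policies. Section \ref{sec:concl} lists what remains open. The Appendix contains the packing lemma and an extension to smooth fluxes in light traffic.

\section{Mathematical model}\label{sec:model}
\subsection{Traffic flow modeling}
We choose units in which the road is $[0,1]$ and the largest speed limit is $1$. The smallest speed limit is $1/U$. A \emph{policy} is a measurable function $v:[0,T]\to[1/U,1]$. The density solves
\begin{equation}\label{eq:lwr}
\rho_t+\big(v(t)f(\rho)\big)_x=0,\qquad \rho(0,\cdot)=\rho_0,\qquad v(t)f(\rho(t,0))=\In(t),
\end{equation}
with free exit at $x=1$, and the outflow is $\Out(t)=v(t)f(\rho(t,1))$. As in \cite{DPR}, $f$ is the Newell--Daganzo flux, so $f(\rho)=\rho$ for $\rho\le\rho_{\rm cr}$. The target outflow is denoted by $f^*$.

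\begin{hypothesis}\label{h:1}
Rational constants $U>1$ and $0<f_{\min}<1<f_{\max}$ are fixed, with $Uf_{\max}\le\rho_{\rm cr}$. The horizon $T$ is a positive integer. The functions $\In$ and $f^*$ take values in $[f_{\min},f_{\max}]$, the function $\rho_0$ takes values in $[f_{\min},Uf_{\max}]$, and all three have bounded variation.
\end{hypothesis}

This hypothesis is assumed throughout. We put $W=1+\TV(\In)+\TV(f^*)+\TV(\rho_0)$. The letter $C$ denotes constants depending only on the fixed parameters, including the number $\Lambda$ introduced below. When needed, data and policies are extended by constants beyond $T$, using the left limit at $T$ if it exists.

Define
\[
V(t)=\int_0^tv,\qquad \theta=V^{-1},\qquad u(y)=\theta'(y)=\frac1{v(\theta(y))}\in[1,U].
\]
We call $u$ the \emph{pace}. It determines $v$, and we use the two interchangeably. Set
\[
r(y)=\rho_0(-y)\quad(-1\le y<0),\qquad r(y)=\In(\theta(y))\,u(y)\quad(y\ge0).
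\]
Since $r\le\rho_{\rm cr}$, the solution of \eqref{eq:lwr} is $\rho(t,x)=r(V(t)-x)$. Hence
\begin{equation}\label{eq:out}
\Out(t)=v(t)\,r(V(t)-1),
\end{equation}
which is the input-output map of \cite{DPR}.

\subsection{Optimal control problem}
The cost of a policy is
\begin{equation}\label{eq:J}
J(v)=\int_0^T(\Out-f^*)^2dt=\int_0^{V(T)}\frac{\big(r(y-1)-f^*(\theta(y))u(y)\big)^2}{u(y)}\,dy .
\end{equation}
Let $\cV_K$ be the set of policies with $\TV(v)\le K$, and let $\cV_\infty$ be the set of all policies.

\begin{problem}[\cite{DPR}]\label{pb}
Given the data and $K$, minimize $J$ over $\cV_K$.
\end{problem}

We also consider the pointwise version of this constraint. Fix a rational $\Lambda>0$.

\begin{hypothesis}\label{h:2}
The functions $\In$, $f^*$ and $\rho_0$ are $\Lambda$-Lipschitz, and $v_0:=\In(0)/\rho_0(0)$ belongs to $[1/U,1]$.
\end{hypothesis}

Under Hypothesis \ref{h:2}, $\cL_\Lambda$ denotes the set of $\Lambda$-Lipschitz policies with $v(0)=v_0$. Thus $\cL_\Lambda\subset\cV_{\Lambda T}$.

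In statements about algorithms, the data are piecewise affine, with rational breakpoints and coefficients listed explicitly. The bit size of the input is $N$, so $W\le CN$. The tolerance $\eps\in(0,1/2]$ is rational. Algorithms return piecewise affine policies, possibly discontinuous, in the same format.

The cost of such a policy can be computed within $\eps$ in time polynomial in its size, $N$, $T$ and $1/\eps$. Indeed, the \emph{cumulative error}
\[
B(t)=\int_0^t(\Out-f^*)
\]
can be evaluated by bisection, and $\dot B$ is bounded, with variation at most $C(W+\TV(v))$. Replacing $\dot B$ in $J=\int\dot B^2$ by its averages on a mesh of size $h$ therefore changes $J$ by at most $Ch(W+\TV(v))$.

\subsection{Main results}
\begin{theorem}\label{th:hard}
Fix $\delta\in(0,1)$ and $\Lambda>0$. Consider instances that satisfy Hypothesis \ref{h:2}, with $f^*\equiv1$, $\rho_0$ constant, $\|\In-1\|_\infty\le\Lambda$ and $T$ written in unary. Given such an instance and a rational $\beta\ge T^{-4}$, it is NP-hard to distinguish between the following cases:
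\begin{itemize}
\item[\rm(Y)] some $v\in\cL_\Lambda$ has $J(v)\le\beta$;
\item[\rm(N)] every $v\in\cV_\infty$ has $J(v)\ge T^{2-\delta}\beta$.
\end{itemize}
Consequently, let $\mathcal A$ be any of $\cL_\Lambda$, $\cV_{\Lambda T}$, $\cV_\infty$. Unless $\mathrm P=\mathrm{NP}$, no algorithm that is polynomial in $N$, $T$ and $1/\eps$ always returns a policy with
$J(v)\le T^{2-\delta}\inf_{\mathcal A}J+\eps$.
\end{theorem}

\begin{theorem}\label{th:convex}
Assume Hypothesis \ref{h:2}. The convex quadratic functional $Q$ defined in \eqref{eq:Q} satisfies
\[
C^{-1}J(v)\le Q(v)\le CT^2J(v)\qquad\text{for all }v\in\cL_\Lambda .
\]
There is an algorithm, polynomial in $N$, $T$ and $1/\eps$, that returns $v\in\cL_\Lambda$ with
$J(v)\le CT^2\inf_{\cL_\Lambda}J+\eps$.
\end{theorem}

\begin{theorem}\label{th:dp}
Let $K\in[0,\infty]$ be part of the input, either rational or infinite.
\begin{itemize}
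\item[\rm(i)] A piecewise constant $v\in\cV_K$ with $J(v)\le\inf_{\cV_K}J+\eps$ can be computed in time $(TN/\eps)^{O(T)}$.
\item[\rm(ii)] Under ETH, no algorithm finds an $\eps$-optimal policy for Problem \ref{pb} in time $g(T)(N/\eps)^{o(T)}$, for any computable $g$. This remains true for constant $f^*$ and $\rho_0$.
\end{itemize}
\end{theorem}

The hardness is not caused by the linearity of the free flow branch.

\begin{corollary}\label{cor:smooth}
Let $f$ be any fixed $C^2$ flux with $f(0)=0$ and $f'(0)=1$, for instance the Greenshields flux. The distinction in Theorem \ref{th:hard} remains NP-hard for the entropy solutions of \eqref{eq:lwr} in light traffic. More precisely, the data $\In,f^*,\rho_0$ are multiplied by $q=T^{-12}$, the threshold $\beta$ is multiplied by $q^2$, and $v(0)$ is left free in {\rm(Y)}.
\end{corollary}

\section{Lower bounds}\label{sec:lower}
\subsection{A packing problem}
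Sets $A_0,\dots,A_k\subset\Z_P=\Z/P\Z$ \emph{can be packed} if there are $a_0,\dots,a_k\in\Z_P$ such that the translates $A_j+a_j$ are pairwise disjoint. One may always take $a_0=0$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:pack}
Given a graph with $n$ vertices and an integer $2\le k\le n$, one can construct in polynomial time an integer $P=O(n^9)$ and sets $A_0,\dots,A_k\subset\Z_P$ with $\sum_j|A_j|\le P$, which can be packed if and only if the graph has a clique of size $k$.
\end{lemma}

We use two facts about the clique problem. It is NP-hard \cite{GJ}. Under ETH, it has no algorithm with running time $g(k)n^{o(k)}$ for computable $g$ \cite{CHKX}.

\subsection{Construction of the inflow}
Fix sets as in Lemma \ref{lem:pack}. Put
\[
\mu=\frac1{12(k+1)},\qquad \omega=\min\{U-1,\,1-f_{\min}\}.
\]
The construction depends on integers $M\ge1$ and $R$, and on a rational $\eta>0$, subject to
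\begin{equation}\label{eq:par}
R\ge\max\Big\{8(k+1),\frac4\omega\Big\},\qquad \eta\le\min\Big\{\frac{\mu}{3P},\frac\omega4\Big\}.
\end{equation}

Let $b(z)$ be $0$ if $\dist(z,\Z)\le\mu$, be $1$ if $\dist(z,\Z)\ge2\mu$, and be affine in between. Set
\[
c_j(z)=b(z)\,\mathbf 1_{A_j}(\lfloor z\rfloor\bmod P).
\]
This function is $P$-periodic and $\mu^{-1}$-Lipschitz, and its mean satisfies $\bar c_j\le|A_j|/P$. Define
\[
m_0=1+\tfrac32\eta,\qquad m_{j+1}=m_j(1-\eta\bar c_j).
\]
Since $\sum_j\bar c_j\le1$, we have
\begin{equation}\label{eq:m}
1\le m_0(1-\eta)\le m_j\le m_0\le2 .
\end{equation}

Let $t_j=4j(M+1)$ and $T=t_k+2+\lceil U\rceil$. We take $f^*\equiv1$, $\rho_0\equiv m_0$ and
\begin{equation}\label{eq:in}
\In(t)=1-\eta\,c_j\Big(\frac{RP\,(t-t_j)}{m_j}\Big)\quad\text{for }t\in[t_j,t_j+m_j],\quad 0\le j\le k,
\end{equation}
with $\In=1$ elsewhere. We call $[t_j,t_j+m_j]$ the $j$th \emph{burst}. It contains $R$ copies of the pattern $A_j$. Hypothesis \ref{h:1} holds, $\In(0)=1$ and $\Lip(\In)\le\eta RP/\mu$. The instance is computable in time polynomial in $k$, $P$, $R$, $\log M$ and the bit size of $\eta$.

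For these data, \eqref{eq:J} reads
\begin{equation}\label{eq:e}
J(v)=\int_0^{V(T)}\frac{e^2}{u}\,dy,\qquad e(y):=u(y)-r(y-1).
\end{equation}

\subsection{Cost estimates}
\begin{proposition}\label{pr:yes}
If the sets can be packed, there is a policy with
\[
v(0)=\frac1{m_0},\qquad \Lip(v)\le\frac{4\eta RP}{\mu}+\frac2R,\qquad J(v)\le\frac{12k}{R^2M^3}.
\]
\end{proposition}

\begin{proof}
Let $a_0=0,a_1,\dots,a_k$ be shifts of a packing. We construct the pace by induction. At stage $j$, it is defined on $[0,y_j+1]$ and has the following properties.
\begin{itemize}
\item[(a)] $\theta(y_j)=t_j$, and $RPy_j$ is an integer congruent to $a_j$ modulo $P$.
\item[(b)] On $[y_j,y_j+1]$, $u$ equals $w_j:=m_0\prod_{i<j}(1-\eta d_i)$, and $w_j$ has mean $m_j$.
\item[(c)] For $i<j$, the function $d_i:\R\to[0,1]$ is $1/R$-periodic, and $d_i(y)=0$ unless $\lfloor RPy\rfloor\in A_i+a_i$ modulo $P$.
\end{itemize}
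We start with $y_0=0$ and $u=w_0=m_0$ on $[0,1]$, where $e=0$. By (c) and the packing property, at most one $d_i$ is nonzero at each point. Thus $1\le w_j\le m_0$.

\emph{Step 1: the burst.} For $y\in\R$ put
\[
\zeta(y)=\frac{RP}{m_j}\int_{y_j}^yw_j,\qquad d_j=c_j\circ\zeta,\qquad w_{j+1}=w_j(1-\eta d_j).
\]
Then $\zeta(y+1/R)=\zeta(y)+P$, so $d_j$ is $1/R$-periodic. The function $\zeta(y)-RP(y-y_j)$ is also $1/R$-periodic and vanishes at $y_j$. Since $|w_j/m_j-1|\le\frac32\eta$, its absolute value is at most $\frac32\eta P<\mu$.

If $d_j(y)\ne0$, then $\zeta(y)$ is at distance more than $\mu$ from $\Z$. Hence $\lfloor RP(y-y_j)\rfloor=\lfloor\zeta(y)\rfloor\in A_j$. With (a), this proves (c) for $d_j$, and so $1\le w_{j+1}\le m_0$.

The change of variable $y\mapsto\zeta$ shows that $w_jd_j$ has mean $m_j\bar c_j$. Thus $w_{j+1}$ has mean $m_{j+1}$. By (b), $\theta$ maps $[y_j,y_j+1]$ onto the $j$th burst, and $\In\circ\theta=1-\eta d_j$ there. Therefore
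\begin{equation}\label{eq:rw}
r=w_{j+1}\quad\text{on }[y_j,y_j+1].
\end{equation}

\emph{Step 2: the rotation.} Let $\phi(z)=M^{-2}\max\{0,M-|z-M|\}$. This function is supported in $[0,2M]$, has integral $1$ and is $M^{-2}$-Lipschitz. For $\sigma\in[0,m_{j+1}/R]$, continue the pace by
\begin{equation}\label{eq:cont}
u(y)=w_{j+1}(y)+\sigma\phi(y-y_j-1),\qquad y\ge y_j+1 .
\end{equation}
By \eqref{eq:par}, $1\le u\le m_0+2/R\le\min\{2,U\}$. If $j=k$, we take $\sigma=0$ and use \eqref{eq:cont} up to the final time.

If $j<k$, define $y_{j+1}$ by $\theta(y_{j+1})=t_{j+1}$. Since $u\le2$, we have $y_{j+1}\ge y_j+2M+2$. Beyond $y_j+2M+1$, the term $\sigma\phi$ vanishes and has added exactly $\sigma$ to $\theta$. The integral of $w_{j+1}$ over one period is $m_{j+1}/R$. So, as $\sigma$ runs through its range, $y_{j+1}$ decreases continuously by exactly $1/R$. Some $\sigma$ therefore gives (a) at stage $j+1$. We use \eqref{eq:cont} up to $y_{j+1}+1$, and (b) follows.

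\emph{Step 3: the estimates.} Between bursts we have $r=u$. Combine this with \eqref{eq:rw}, \eqref{eq:cont} and the $1$-periodicity of $w_{j+1}$. On the interval where \eqref{eq:cont} is used, we obtain
\[
e(y)=\sigma\big(\phi(y-y_j-1)-\phi(y-y_j-2)\big).
\]
This is at most $2/(RM^2)$ in absolute value, and it is supported in an interval of length $2M+1\le3M$. Summing over the $k$ rotations gives the bound on $J$.

The pace is continuous, because $d_j(y_j+1)=\phi(0)=0$. Moreover $|d_j'|\le2RP/\mu$, and the $d_j$ are nonzero on disjoint sets. Hence $\Lip(u)\le4\eta RP/\mu+2/R$. Finally $\Lip(v)\le\Lip(u)$, since $v=(1/u)\circ V$, $u\ge1$ and $v\le1$.
\end{proof}

\begin{proposition}\label{pr:no}
If the sets cannot be packed, every measurable policy satisfies
\[
J(v)\ge\frac{\eta^2}{64\,UP^2T}.
\]
\end{proposition}

\begin{proof}
Extend $e$ by zero outside $[0,V(T)]$, and define the $1$-periodic function
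\[
E(x)=\sum_{i\in\Z}|e(x+i)|.
\]
By \eqref{eq:e}, the Cauchy--Schwarz inequality and $V(T)\le T$, we have $\int_0^1E\le(TUJ)^{1/2}$. It suffices to prove
\begin{equation}\label{eq:goal}
\int_0^1E\ge\frac\eta{8P}.
\end{equation}
We may assume $\int_0^1E\le\eta$. Pointwise statements below hold almost everywhere.

\emph{Step 1: two dips force an error.} We have $u=m_0+e$ on $[0,1)$, and
\begin{equation}\label{eq:rec}
u(y)=\In(\theta(y-1))\,u(y-1)+e(y)\qquad\text{for }1\le y\le V(T).
\end{equation}
Since $0\le\In\le1$, iteration gives
\begin{equation}\label{eq:ub}
1\le u(y)\le m_0+E(y)\qquad\text{on }[0,V(T)].
\end{equation}
Let $Y_j=V([t_j,t_j+m_j])$. Say that $x$ is \emph{hit} by burst $j$ if $\In(\theta(y))=1-\eta$ for some $y\in Y_j\cap(x+\Z)$.

Suppose that $x$ is hit by two bursts, at points $y<y'$. The choice of $T$ ensures $y'+1\le V(T)$. Iterating \eqref{eq:rec} up to $y'+1$, we get
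\[
1\le u(y'+1)\le m_0(1-\eta)^2+E(x)\le1-\eta/2+E(x).
\]
Thus $E(x)\ge\eta/2$ at every point that is hit twice.

\emph{Step 2: most windows meet every burst.} If $|Y_j|<1$, then \eqref{eq:m} and \eqref{eq:ub} give
\[
1\le m_j=\int_{Y_j}u\le m_0|Y_j|+\eta .
\]
Hence $|Y_j|\ge1-3\eta$ in all cases. Divide $[0,1]$ into $R$ equal \emph{windows}. All but at most $3\eta R+2$ of them have an integer translate contained in $Y_j$. Call a window \emph{good} if this holds for every $j$. By \eqref{eq:par}, $(k+1)(3\eta R+2)\le R/2$, so at least $R/2$ windows are good.

\emph{Step 3: each good window contributes.} Let $I=[x_0,x_0+1/R]$ be good, with $I+i_j\subset Y_j$ and $i_j\in\Z$. We claim that
\begin{equation}\label{eq:win}
\int_IE\ge\frac{\eta}{4RP}.
\end{equation}
We may assume $\int_IE\le\eta/R$. For $z\in[0,P]$ put
\[
x(z)=x_0+\frac z{RP},\qquad \zeta_j(z)=\frac{RP}{m_j}\big(\theta(x(z)+i_j)-t_j\big).
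\]
By \eqref{eq:m} and \eqref{eq:ub}, $|u/m_j-1|\le\frac32\eta+E$. Therefore
\begin{equation}\label{eq:dist}
|\zeta_j(z)-\zeta_j(0)-z|\le RP\int_I\big(\tfrac32\eta+E\big)\le3\eta P\le\mu .
\end{equation}

Let $Z$ be the set of $z\in[0,1)$ such that $\dist(\zeta_j(0)+z,\Z)>3\mu$ for all $j$. Its measure is at least $1-6\mu(k+1)=1/2$. Fix $z\in Z$ and put $a_j=-\lfloor\zeta_j(0)+z\rfloor$. For $l\in\{0,\dots,P-1\}$, estimate \eqref{eq:dist} gives
\[
\lfloor\zeta_j(z+l)\rfloor=l-a_j,\qquad b(\zeta_j(z+l))=1 .
\]
So $x(z+l)$ is hit by burst $j$ whenever $l\in A_j+a_j$ modulo $P$. As there is no packing, some $l$ lies in two of these sets. The points of $I$ that are hit twice thus have measure at least $|Z|/(RP)$. Step 1 now gives \eqref{eq:win}.

Summing \eqref{eq:win} over the good windows proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem \ref{th:hard}]
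Start from a graph and apply Lemma \ref{lem:pack}. Fix a rational $0<\gamma\le\min\{\Lambda/8,\omega/4\}$, and choose
\[
R=\big\lceil\max\{8(k+1),4/\omega,4/\Lambda\}\big\rceil,\qquad \eta=\frac{\gamma\mu}{RP},\qquad \beta=\frac{12k}{R^2M^3}.
\]
Then \eqref{eq:par} and Hypothesis \ref{h:2} hold, and $\|\In-1\|_\infty\le\Lambda$. If the graph has a clique of size $k$, the policy of Proposition \ref{pr:yes} belongs to $\cL_\Lambda$, so (Y) holds. Otherwise, Proposition \ref{pr:no} and $T\le CkM$ give, for every policy,
\[
\frac{J(v)}\beta\ge\frac{\gamma^2\mu^2M^3}{768\,UkP^4T}\ge\frac{T^2}{n^{\lambda_0}},
\]
where $\lambda_0$ depends only on the fixed parameters.

Take $M=n^\lambda$, with a fixed integer $\lambda\ge\lambda_0/\delta$ so large that $M\ge R^2$. Since $T\ge M$, we obtain (N) and $\beta\ge T^{-4}$. The reduction is polynomial, even with $T$ in unary. By increasing $\lambda$, we can also make $T$ exceed any given constant.

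For the last assertion, use the reduction with $\delta/2$ in place of $\delta$, and run the algorithm with $\eps=T^{-4}$. The cost of its output is at most $(T^{2-\delta}+1)\beta$ in case (Y), and at least $T^{2-\delta/2}\beta$ in case (N). For large $T$, evaluating this cost within $\beta$ separates the two cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dp}(ii)]
Take $M=1$, so that $T=8k+O(1)$. Put
\[
\eta=\frac{\omega\mu}{4P},\qquad \eps=\frac{\eta^2}{256\,UP^2T}.
\]
Let $R$ be the least integer that satisfies \eqref{eq:par} and $12k/R^2\le\eps$. Take $K=T(4\eta RP/\mu+1)$, or $K=\infty$. Both $N$ and $1/\eps$ are at most $n^C$.

By Propositions \ref{pr:yes} and \ref{pr:no}, an $\eps$-optimal policy has cost at most $2\eps$ if there is a clique, and at least $4\eps$ otherwise. Its cost can be evaluated within $\eps/2$ in time polynomial in $n$ and its size. An algorithm as in (ii) would thus solve the clique problem in time $\tilde g(k)n^{o(k)}$ with $\tilde g$ computable, contradicting ETH.
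\end{proof}

\section{Control policies}\label{sec:policies}
\subsection{Convex policy}
Label each vehicle by the number $\nu\ge0$ of vehicles that leave the road before it. Let $X_v:[0,\infty)\to[-1,\infty)$ be the inverse of $y\mapsto\int_{-1}^yr$. While vehicle $\nu$ is on the road, its position is $V(t)-X_v(\nu)$. Put
\[
m=\int_0^1\rho_0,\qquad F_{\rm in}(t)=\int_0^t\In,\qquad F(t)=\int_0^tf^* .
\]
For $\nu\le m$, $X_v(\nu)$ does not depend on $v$. For $\nu\ge m$,
\begin{equation}\label{eq:X}
X_v(\nu)=V\big(F_{\rm in}^{-1}(\nu-m)\big).
\end{equation}
So $v\mapsto X_v$ is \emph{affine}, although $v\mapsto\Out$ is not.

The target asks vehicle $F(t)$ to leave at time $t$. We penalize its signed distance from the exit:
\begin{equation}\label{eq:Q}
D_v(t)=V(t)-X_v(F(t))-1,\qquad Q(v)=\int_0^T\big(D_v^2+\dot D_v^2\big)\,dt .
\end{equation}
Since $D_v$ is affine in $v$, the functional $Q$ is convex and quadratic on the convex set $\cL_\Lambda$.

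\begin{lemma}\label{lem:equiv}
Under Hypothesis \ref{h:2}, every $v\in\cL_\Lambda$ satisfies
\[
C^{-1}Q(v)\le J(v)+\int_0^TB^2\,dt\le C\,Q(v).
\]
\end{lemma}

\begin{proof}
The function $r$ takes values in $[f_{\min},Uf_{\max}]$. It is $C$-Lipschitz on each side of $0$, and it is continuous at $0$ because $v(0)=v_0$. Hence $X_v'=1/(r\circ X_v)$ is $C$-Lipschitz, and $C^{-1}\le X_v'\le C$.

By \eqref{eq:out}, $F(t)+B(t)=\int_{-1}^{V(t)-1}r$. Therefore
\[
D_v=X_v(F+B)-X_v(F),
\]
which gives $C^{-1}|B|\le|D_v|\le C|B|$. Differentiating,
\[
\dot D_v=X_v'(F+B)\,\dot B+\big(X_v'(F+B)-X_v'(F)\big)f^* .
\]
The last term is at most $C|B|$ in absolute value. Thus $|\dot D_v|\le C(|\dot B|+|B|)$ and $|\dot B|\le C(|\dot D_v|+|D_v|)$. Since $J=\int\dot B^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
As $B(0)=0$, we have $B(t)^2\le tJ(v)$, and so $\int_0^TB^2\le T^2J(v)/2$. Lemma \ref{lem:equiv} gives the two inequalities. It remains to minimize $Q$ within $\eps/C$.

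For $v\in\cL_\Lambda$, we have $|D_v|\le CT$, $|\dot D_v|\le C$ and $\Lip(\dot D_v)\le C$. For two policies in $\cL_\Lambda$, formula \eqref{eq:X} gives
\[
|D_v-D_{\tilde v}|\le CT\|v-\tilde v\|_\infty,\qquad |\dot D_v-\dot D_{\tilde v}|\le C\|v-\tilde v\|_\infty .
\]
Let $p$ be a positive integer. The piecewise affine interpolant of $v$ on the mesh $\Z/p$ belongs to $\cL_\Lambda$, and its value of $Q$ differs from $Q(v)$ by at most $CT^3/p$. Replacing the integral in \eqref{eq:Q} by the Riemann sum on this mesh adds an error of at most $CT^2/p$.

The Riemann sum is a positive combination of squares of affine functions of the nodal values of $v$. Their coefficients can be computed to any precision by bisection, since only $F_{\rm in}$ and the primitive of $\rho_0$ have to be inverted. We approximate each coefficient by a rational number within $1/(p^2T)$. This adds another error of at most $CT^2/p$.

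The constraints on the nodal values are linear. We thus obtain a convex quadratic program with rational coefficients, and such programs can be solved exactly in polynomial time \cite{KTK}. It suffices to take $p=\lceil CT^3/\eps\rceil$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:equiv}, the same policy minimizes $J+\int_0^TB^2$ over $\cL_\Lambda$ within a factor \emph{independent of $T$}, up to the additive tolerance. Penalizing the cumulative error as well as the flow error thus removes the growth of the approximation factor.
\end{remark}

\subsection{Dynamic programming policy}
Since $V(T)\le T$, it suffices to consider paces $u:[0,T]\to[1,U]$. Each such pace defines a policy on $[0,T]$ with $\TV(v)\le\TV(1/u)$. Conversely, every policy in $\cV_K$ comes from a pace with $\TV(1/u)\le K$.

Fix a positive integer $p$. For $0\le i<pT$, we call $[i/p,(i+1)/p]$ the $i$th \emph{cell}. The numbers $\theta_i=\theta(i/p)$ are the \emph{nodes}. The number of vehicles that leave during $[\theta_i,\theta_{i+1}]$ is
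\[
\alpha_i=\int_{i/p}^{(i+1)/p}\rho_0(1-y)\,dy\quad(i<p),\qquad
\alpha_i=\int_{\theta_{i-p}}^{\theta_{i-p+1}}\In\quad(i\ge p).
\]
Define
\[
\Phi_i=\frac{\big(\alpha_i-F(\theta_{i+1})+F(\theta_i)\big)^2}{\theta_{i+1}-\theta_i}\quad\text{if }\theta_{i+1}\le T,
\]
and $\Phi_i=0$ otherwise. Then $\Phi_i\le C/p$. The sum $J_p(u)=\sum_i\Phi_i$ depends only on the nodes.

\begin{lemma}\label{lem:disc}
The following estimates hold.
\begin{itemize}
\item[\rm(a)] $J_p(u)\le J(u)$ for every pace.
\item[\rm(b)] $J(u)\le J_p(u)+CW/p$ if $u$ is constant on each cell.
\item[\rm(c)] $|J_p(u)-J_p(\tilde u)|\le C/p$ if $\|u-\tilde u\|_\infty\le(pT)^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\theta_{i+1}\le T$, and let $\beta_i$ be the mean of $\dot B$ on $[\theta_i,\theta_{i+1}]$. Then
\begin{equation}\label{eq:var}
\int_{\theta_i}^{\theta_{i+1}}\dot B^2=\Phi_i+\int_{\theta_i}^{\theta_{i+1}}(\dot B-\beta_i)^2 .
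\end{equation}
This proves (a).

Let $u$ be constant on cells. By \eqref{eq:out}, $\Out$ is a bounded constant multiple of $\rho_0(1-V(t))$ or of $\In(\theta(V(t)-1))$ on each interval $(\theta_i,\theta_{i+1})$. So the oscillations of $\dot B$ on these intervals add up to at most $CW$. Since $\dot B$ is bounded, the last term of \eqref{eq:var} is at most $C/p$ times the oscillation. The interval that is cut by the final time contributes at most $C/p$. This proves (b).

In (c), corresponding nodes differ by at most $1/(p^2T)$. The expression squared in $\Phi_i$ is $O(1/p)$, and the denominator is at least $1/p$. Hence $\Phi_i$ changes by at most $C/(p^2T)$ if cell $i$ is counted for both paces. At most two cells are counted for only one of them, because consecutive nodes are at least $1/p$ apart. Summing over the $pT$ cells proves (c).
\end{proof}

Let $\Gamma$ be the uniform grid that divides $[1,U]$ into $\lceil U\rceil p^2T^2$ intervals. A pace is \emph{discrete} if it is constant on cells, with values in $\Gamma$.

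\begin{lemma}\label{lem:round}
For every $v\in\cV_K$, there is a discrete pace $\tilde u$ with $\TV(1/\tilde u)\le K$ and $J_p(\tilde u)\le J(v)+C/p$.
\end{lemma}

\begin{proof}
Replace the pace by its averages $\bar u_i$ on the cells. This preserves the nodes, and hence $J_p$. The number $s_i=1/\bar u_i$ is the average of $v$ on $[\theta_i,\theta_{i+1}]$. Therefore $\sum_i|s_{i+1}-s_i|\le K$.

For a level $s$ different from all $s_i$, let $\chi(s)$ be the number of sign changes of the sequence $s_i-s$. Then $\int\chi(s)\,ds=\sum_i|s_{i+1}-s_i|$. In each gap between consecutive points of $\{1/\gamma:\gamma\in\Gamma\}$, choose a level that minimizes $\chi$. Round each $s_i$ in that gap to the endpoint on its own side of the chosen level.

The variation of the rounded sequence is the sum, over the gaps, of the length of the gap times the minimum of $\chi$ on it. This is at most $\int\chi\le K$. Each $\bar u_i$ has moved by at most $(pT)^{-2}$, so Lemma \ref{lem:disc}(a),(c) completes the proof.
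\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dp}(i)]
Round each $\Phi_i$ down to a multiple of $1/(p^2T)$. The total changes by at most $1/p$, and its partial sums take at most $Cp^2T^2$ values. Suppose we minimize this rounded cost over the discrete paces with $\TV(1/u)\le K$. By Lemmas \ref{lem:disc}(b) and \ref{lem:round}, the minimizer has $J\le\inf_{\cV_K}J+CW/p$. It is therefore enough to solve this finite problem with $p=\lceil CW/\eps\rceil$.

Arrange the cells in $T$ rows and $p$ columns, placing cell $jp+l$ in row $j$ and column $l$. The term $\Phi_{jp+l}$ depends only on the nodes of the cells $(j,l)$ and $(j-1,l)$. These cells lie in the same column. We therefore sweep the array column by column, instead of in chronological order.

First enumerate the left nodes $\theta_0=0,\theta_p,\dots,\theta_{(T-1)p}$ of the rows, and the paces in the first column. For each choice, run a dynamic program whose state after column $l$ consists of:
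\begin{itemize}
\item the $T$ nodes at the right end of the column;
\item the $T$ paces in the column;
\item the rounded cost accumulated so far.
\end{itemize}
For each state, store the least variation of $1/u$ accumulated within the rows, and a predecessor that attains it. A transition chooses the $T$ paces of the next column. Its cost and its variation depend only on this choice and on the state.

After the last column, keep the states in which the right node of row $j$ equals the chosen left node of row $j+1$, for every $j<T-1$. These states correspond to actual discrete paces. Add the $T-1$ jumps of $1/u$ between the end of each row and the start of the next. Among all results with variation at most $K$, select one of least rounded cost. Such a result exists, since constant paces are admissible.

Each pace value and each node has $(CpT)^{O(1)}$ possible values. So there are $(CpT)^{O(T)}$ initial choices, states and transitions. All computations involve rational numbers of size polynomial in $N$, $p$ and $T$. Since $p\le CN/\eps$, the running time is $(TN/\eps)^{O(T)}$.
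\end{proof}

On long horizons, a prescribed error \emph{per unit time} can also be achieved.

\begin{corollary}\label{cor:long}
A policy with $J(v)\le\inf_{\cV_\infty}J+\eps T$ can be computed in time $T^{O(1)}(N/\eps)^{O(1/\eps)}$.
\end{corollary}

\begin{proof}
Let $T_0=\lceil C/\eps\rceil$. If $T\le T_0$, apply Theorem \ref{th:dp}(i). Otherwise, cut $[0,T]$ into at most $2T/T_0$ blocks of integer length at most $T_0$. Solve each block within $1/2$, with initial density $1$ and $K=\infty$, and concatenate the policies.

The density at the start of a block affects the outflow during at most $U$ time units. Replacing it by $1$ thus changes the cost of any policy on that block by a bounded amount. The total loss is bounded by a constant times $T/T_0$, which is at most $\eps T$ for a suitable choice of $T_0$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Outflow tracking by one speed limit is NP-hard already on a single road in free flow. For Lipschitz data and rate-limited controls with compatible initial value, the best approximation exponent in $T$ is exactly $2$ unless $\mathrm P=\mathrm{NP}$, and a convex program attains it. For Problem \ref{pb} itself, the global minimum can be approximated in polynomial time on every fixed horizon, with a degree whose linear growth in $T$ is optimal under ETH.

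These are worst-case results. The hard inflows have many small oscillations within one travel time, and their minimal cost is small. Corollary \ref{cor:long} shows that this does not prevent a good approximation of the average cost.

Three questions remain open. We do not know whether the factor $O(T^2)$ can be attained on $\cV_K$, where we have only the lower bound. Our reductions do not cover a bound $K$ that is fixed independently of the instance. Finally, the two algorithms have been analyzed only in free flow.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:pack}]
The numbers $s_a=a+2na^2$, $1\le a\le n$, have the \emph{Sidon property}: for $a\ne a'$, the difference $s_a-s_{a'}$ is nonzero and determines $(a,a')$. Indeed, its residue modulo $2n$ determines $a-a'$, after which its value determines $a+a'$. Identify the vertices with $1,\dots,n$, and put
\[
S=3n^3,\qquad \Sigma=\{s_1,\dots,s_n\}\subset[0,S],
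\]
\[
\Delta=\{s_a-s_{a'}:\ a=a'\text{ or $a,a'$ are not adjacent}\}\subset[-S,S].
\]

Let $h=2k+\binom k2$ and $P=100Sh^3=O(n^9)$. The $h$ numbers $10S(l+2hl^2)$, $1\le l\le h$, also have the Sidon property, and they are at most $30Sh^3$. We call them \emph{positions}. Name them $g_j$ and $g_j'$ for $1\le j\le k$, and $g_{ij}$ for $1\le i<j\le k$. With intervals understood in $\Z$, define subsets of $\Z_P$ by
\[
H=\bigcup_j\big((g_j+\Sigma)\cup(g_j'+\Sigma)\big)\cup\bigcup_{i<j}\big(g_{ij}+[-S,2S]\big),\qquad A_0=\Z_P\setminus H,
\]
\[
A_j=\{g_j,g_j'\}\cup\{g_{jl}:l>j\}\cup\bigcup_{i<j}(g_{ij}+\Delta)\qquad(1\le j\le k).
\]
The blocks that make up $H$ are disjoint. Since $1+|\Delta|\le3S+1$, we have $\sum_{j\ge1}|A_j|\le|H|$. Hence $\sum_{j\ge0}|A_j|\le P$.

Take $a_0=0$. We claim that $A_j+a_j\subset H$ if and only if $a_j\in\Sigma$ modulo $P$. Sufficiency is clear. Conversely, write $g_j+a_j\equiv g+x$ and $g_j'+a_j\equiv g'+x'$, where $g,g'$ are the positions of the blocks containing these points and $x,x'\in[-S,2S]$. Then
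\[
(g_j-g_j')-(g-g')\equiv x-x'\pmod P .
\]
The left side and $P$ are multiples of $10S$, while $|x-x'|\le3S$. So $x=x'$. The left side is smaller than $P$ in absolute value, and hence it vanishes. The Sidon property gives $g=g_j$, and thus $a_j\equiv x\in\Sigma$.

Now let all $a_j$, $j\ge1$, lie in $\Sigma$, so that each encodes a vertex. For $1\le i<j$, the sets $A_i+a_i$ and $A_j+a_j$ can meet only in the block at $g_{ij}$. They do meet exactly when $a_i-a_j\in\Delta$. By the Sidon property, this happens exactly when the two vertices are equal or not adjacent. Packings therefore correspond to ordered cliques of size $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Take the instances of Theorem \ref{th:hard}, with $\delta/2$ in place of $\delta$ and with $T$ large. They satisfy $W\le CT$. Let $J^q$ be $q^{-2}$ times the cost for the flux $f$ and the scaled data. Constants may now depend on $f$.

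The densities are $O(q)$, so $f$ is increasing on their range. Put
\[
\psi(x,y)=q^{-1}f\big(\rho(\theta(y+x),x)\big),
\]
extending the solution by its constant initial value to negative times. For an increasing flux, the Kru\v zkov inequalities are unchanged when the roles of time and space are exchanged. Thus $\psi$ is the entropy solution, with $x$ as evolution variable, of
\[
\psi_x+G(\psi)_y=0,\qquad G(\psi)=q^{-1}f^{-1}(q\psi)-\psi .
\]
Its initial value is $r(y)$ for $y\ge0$, and $q^{-1}f(qm_0)=m_0+O(q)$ for $y<0$. On the range of $\psi$, we have $|G|+|G'|\le Cq$. The cost $J^q$ is given by \eqref{eq:J} with $r$ replaced by $\psi(1,\cdot)$.

\emph{Case {\rm(Y)}.} Entropy solutions satisfy $\|\psi(1,\cdot)-\psi(0,\cdot)\|_{L^1}\le\Lip(G)\,\TV(\psi(0,\cdot))$; see \cite[Chapter 2]{HR}. For the Lipschitz policy in (Y), the right side is at most $CqT$. Hence $J^q(v)\le\beta+CqT\le2\beta$.

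\emph{Case {\rm(N)}.} For any policy, conservation shows that the integrals of $\psi(1,\cdot)$ and $r$ over any subinterval of $[-1,\infty)$ differ by at most $Cq$. Take $p=T^6$. Each $\alpha_i$ changes by at most $Cq\le C/p$, so each $\Phi_i$ changes by at most $Cq$. Let $\bar u$ be the pace averaged on cells. Identity \eqref{eq:var} and Lemma \ref{lem:disc}(b) give
\[
J^q(v)\ge J_p(\bar u)-CqpT\ge J(\bar u)-CW/p-CqpT\ge T^{2-\delta/2}\beta-CT^{-5}.
\]
Since $\beta\ge T^{-4}$, this is at least $T^{2-\delta}\cdot2\beta$ for large $T$. The corollary follows with threshold $2\beta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BS} B.~Block and S.~Stockar, Finite-horizon LQR control of the LWR traffic flow model via variable speed limits, arXiv:2606.03632 (2026).
\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, A survey of computational complexity results in systems and control, \emph{Automatica} 36 (2000), 1249--1274.
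\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia, Strong computational lower bounds via parameterized complexity, \emph{J. Comput. System Sci.} 72 (2006), 1346--1367.
\bibitem{CP} C.-H. Clerget and N.~Petit, Optimal control of systems subject to input-dependent hydraulic delays, \emph{IEEE Trans. Automat. Control} 66 (2021), no.~1.
\bibitem{CLS} G.~Como, E.~Lovisari and K.~Savla, Convexity and robustness of dynamic traffic assignment and freeway network control, \emph{Transp. Res. B} 91 (2016), 446--465.
\bibitem{DPR} M.~L. Delle Monache, B.~Piccoli and F.~Rossi, Traffic regulation via controlled speed limit, \emph{SIAM J. Control Optim.} 55 (2017), 2936--2958; arXiv:1603.04785.
\bibitem{ET} P.~Erd\H{o}s and P.~Tur\'an, On a problem of Sidon in additive number theory, and on some related problems, \emph{J. London Math. Soc.} 16 (1941), 212--215.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
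\bibitem{GGK} P.~Goatin, S.~G\"ottlich and O.~Kolb, Speed limit and ramp meter control for traffic flow networks, \emph{Eng. Optim.} 48 (2016), 1121--1144.
\bibitem{Gu} T.~Guinn, Reduction of delayed optimal control problems to nondelayed problems, \emph{J. Optim. Theory Appl.} 18 (1976), 371--377.
\bibitem{HDH} A.~Hegyi, B.~De Schutter and J.~Hellendoorn, Optimal coordination of variable speed limits to suppress shock waves, \emph{IEEE Trans. Intell. Transp. Syst.} 6 (2005), 102--112.
\bibitem{HR} H.~Holden and N.~H. Risebro, \emph{Front Tracking for Hyperbolic Conservation Laws}, 2nd ed., Springer, 2015.
\bibitem{Ju} V.~Jug\'e, D.~K\"oppl, V.~Limouzy et al., Revisiting the sparse matrix compression problem, arXiv:2602.15314 (2026).
\bibitem{KP} I.~Karafyllis and M.~Papageorgiou, Feedback control of scalar conservation laws with application to density control in freeways by means of variable speed limits, \emph{Automatica} 105 (2019), 228--236.
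\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan, The polynomial solvability of convex quadratic programming, \emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.
\bibitem{LW} M.~J. Lighthill and G.~B. Whitham, On kinematic waves II, \emph{Proc. Roy. Soc. London A} 229 (1955), 317--345.
\bibitem{MH} A.~Muralidharan and R.~Horowitz, Optimal control of freeway networks based on the link node cell transmission model, \emph{Proc. American Control Conference}, 2012.
\bibitem{Ri} P.~I. Richards, Shock waves on the highway, \emph{Oper. Res.} 4 (1956), 42--51.
\bibitem{ZY} K.~Zenger and R.~Ylinen, Simulation of variable delays in material transport models, \emph{Math. Comput. Simulation} 37 (1994), 57--72.
\end{thebibliography}
\end{document}
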